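# Analytic and Nowhere Analytic Optimal Plans for Growth under Bounded Shocks

Claude

*Autonomous unpublished manuscript*

This paper asks whether the optimal plan of the one sector stochastic growth model is real analytic when utility and technology are. Shocks are i.i.d. and bounded, with a piecewise analytic density, and the plan is interior on a compact invariant interval of outputs. The answer depends on the histories made up of those shocks at which the density is not analytic; for a uniform density these are the best and the worst shock. If all such histories of some fixed length contract differences in initial output, the plan is analytic. For a residual set of analytic perturbations of utility, the plan is not analytic at any interior state from which they magnify such differences without bound. With Cobb–Douglas technology, capital share $\alpha$, and relative risk aversion between $1$ and $\gamma$, all plans are analytic if and only if $\alpha\gamma\le1$. If $\alpha\gamma>1$, some plans are infinitely differentiable and nowhere analytic. For $\alpha=9/10$ and $\gamma>3/2$ this occurs with uniform shocks. *Journal of Economic Literature* Classification Numbers: C61, C63, O41.

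Optimal plans are commonly computed from Taylor series or by polynomial approximation. The series represents the plan, and the approximation error falls geometrically, only if the plan is real analytic. In general deterministic problems an interior plan is $C^1$ under strong concavity (Santos [10]), but it need not be $C^2$ (Araujo [1]). Blume, Easley and O'Hara [3] showed that uncertainty can supply any finite number of derivatives, and applied their result to the growth model of Brock and Mirman [4]. Their argument moves derivatives from the value function onto the density of next period's state. It cannot yield analyticity, because their shocks are bounded and no density is analytic across the edge of a bounded support.

We show that the obstacle is real, and we identify the dynamics that govern it. Uncertainty can destroy analyticity at every state, even when utility, technology and the density on its support are all analytic. The Cobb–Douglas economies in which we show this would, without shocks, have analytic plans by the stable manifold theorem.

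Earlier work in economics treats other situations. Calin, Chen, Cosimano and Himonas [5] prove analyticity for a linear asset pricing equation with Gaussian shocks. Jin and Judd [8] study expansions for small shocks near a steady state. The closest results concern delay equations. Mallet-Paret and Nussbaum [9] consider a single prescribed time shift. They prove analyticity at its contracting periodic points and, for scalar linear equations, typical nonanalyticity at its expanding fixed points. The idea that contraction and expansion decide the question is theirs. See Hu [7] for analyticity with certain state dependent delays, and Fabius [6] for a nowhere analytic function built from uniform random variables. Our equation is nonlinear, it has several shifts which depend on the unknown plan, and our conditions do not require periodic points.

## 1. OPTIMAL PLANS FOR THE GROWTH PROBLEM WITH ANALYTIC DATA

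This section describes the model and records two preliminary results, whose proofs are in the Appendix.

Output $s$ is divided between investment $a$ and consumption $c=s-a$. Next period's output is $g(a,\omega)$, where the shocks $\omega$ are independent with density $h$ on a compact interval $\Omega$. The planner maximizes $E\sum_t\beta^tU(c_t)$, where $0<\beta<1$. The state space is $S=[s_0,s_1]$ and the action space is $A=[a_0,a_1]$, with $0<a_0<s_0$. Throughout, *analytic* means real analytic, and $\|\cdot\|_p$ is the $C^p$ norm.

ASSUMPTION 1. $U$ is analytic on $(0,\infty)$, $U'>0$, $U''<0$, and $U'(c)\to\infty$ as $c\to0$.

ASSUMPTION 2. $g$ is analytic on a neighborhood of $(0,\infty)\times\Omega$. On this product $g$, $g_a$ and $g_\omega$ are positive and $g_{aa}$ is negative. Also $g(A\times\Omega)\subset S$.

ASSUMPTION 3. $\Omega$ is a finite union of closed intervals, inside each of which $h$ agrees with a function analytic on a neighborhood of that closed interval.

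DEFINITION 1. Extend $h$ by zero. A *break point* is a point at which the left and right Taylor series of $h$ differ. The finite set of break points is $\Sigma$. For $\omega\in\Sigma$, let $\kappa(\omega)-1\ge0$ be the order of the lowest derivative of $h$ that jumps at $\omega$.

If $h$ is analytic on $\Omega$, as are the uniform and truncated normal densities, then $\Sigma$ consists of the two endpoints of $\Omega$.

Let $\mathcal C$ be the set of continuous, concave, nondecreasing functions on $S$. Define
$$KF(a)=\beta\int F(g(a,\omega))h(\omega)\,d\omega,\qquad TF(s)=\max_{a\in A,\ a<s}\{U(s-a)+KF(a)\}.$$
The operator $T$ is a contraction of $\mathcal C$. Let $V$ be its fixed point, $W=KV$, $a(s)$ the unique maximizer, and $c(s)=s-a(s)$.

ASSUMPTION 4. $a(s)\in\operatorname{Int}A$ for all $s\in S$.

This assumption is verified for Cobb–Douglas economies in Section 4. It implies $g(a(s),\omega)\in\operatorname{Int}S$.

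THEOREM 1.1. *Given Assumptions 1 to 4:*

(i) *$K$ is bounded from $C^p(S)$ to $C^{p+1}(A)$ for every $p\ge0$.*

(ii) *$V$ and $a$ are $C^\infty$, and*
$$V'=U'(c)=W'(a),\qquad a'=\frac{U''}{U''+W''}\in(0,1),\qquad V''=\frac{U''W''}{U''+W''}<0.\tag{1}$$

(iii) *The plan $a$ is also the unique optimal plan when the restriction $a\in A$ is removed.*

By (1), the plan is analytic at a state if and only if $V$ is.

Fix a compact interval in $(0,\infty)$ whose interior contains $c(S)$, and write $|u|$ for the $C^2$ norm of a function $u$ on it.

THEOREM 1.2. *Given Assumptions 1 to 4, let $U+u$ satisfy Assumption 1, and let $\tilde T$ be its Bellman operator. Let $F\in\mathcal C$, and let $\tilde a$ be the maximizer in $\tilde TF$. If $\|F-V\|_0+|u|$ is small, then $\tilde a$ is interior and*
$$\|\tilde a-a\|_j+\|\tilde TF-V\|_{j+1}\le C(\|F-V\|_j+|u|)$$
*for $j=0$, and also for $j=1$ if $F\in C^1$.*

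DEFINITION 2. A *history* is a finite, possibly empty, sequence $w=(\omega_1,\dots,\omega_n)$ of break points. Its length is $|w|=n$. Put
$$\phi_\omega(s)=g(a(s),\omega),\qquad\phi_w=\phi_{\omega_n}\circ\dots\circ\phi_{\omega_1},\qquad\kappa(w)=\sum_j\kappa(\omega_j).$$

Thus $\phi_w'(s)>0$ is the effect of a marginal unit of initial output on output at the end of the history. Each nonempty history has probability zero.

## 2. CHARACTERIZATION OF PLANS WITH CONTRACTING HISTORIES

We first give a sufficient condition for analyticity. It places no restriction on the dynamics under shocks that are not break points.

THEOREM 2.1. *Given Assumptions 1 to 4, let $Y\subset S$ be compact, with $\phi_\omega(Y)\subset Y$ for all $\omega\in\Sigma$. Suppose there is an $N\ge1$ such that $\phi_w'<1$ on $Y$ for every history of length $N$. Then $V$ and $a$ are analytic at every point of $Y$.*

*Proof.* We show that value iteration preserves holomorphy on a fixed family of discs.

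Choose $\lambda\in(0,1)$ with $\phi_w'\le\lambda^N$ on $Y$ for $|w|=N$. Define a positive continuous function $\rho$ on $S$ by
$$1/\rho(s)=\max_{|w|<N}\lambda^{-|w|}\phi_w'(s).$$
The chain rule gives $\phi_\omega'(y)\rho(y)\le\lambda\rho(\phi_\omega(y))$ for $y\in Y$ and $\omega\in\Sigma$. Fix $\lambda<\lambda_1<\lambda_2<1$, and let
$$Y_\delta=\{s\in S:\ |s-y|<\delta\rho(y)\text{ for some }y\in Y\}.$$
If $\delta$ is small, then for all such pairs $s,y$ and all $\omega\in\Sigma$,
$$\phi_\omega'(s)\rho(s)\le\lambda_1\rho(\phi_\omega(s)),\qquad|\phi_\omega(s)-\phi_\omega(y)|\le\lambda_1\delta\rho(\phi_\omega(y)).$$

Let $F_0$ be a polynomial close to $V$ in $C^2$. Since $V'>0>V''$, it belongs to $\mathcal C$. Put $F_{n+1}=TF_n$ and $W_n=KF_n$, and let $b_n(s)$ be the maximizer in $TF_n$. We have $\|F_n-V\|_0\le\|F_0-V\|_0$. Apply Theorem 1.2 with $j=0$ and then with $j=1$. It shows that $F_n$ is close to $V$ in $C^2$ and $b_n$ is close to $a$ in $C^1$, uniformly in $n$.

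We may therefore choose $F_0$ so that the $b_n$ are interior, the $b_n'$ are bounded away from zero, $\|F_n\|_2\le B-1$ for some $B$, and
$$y_\omega:=g(b_n(s),\omega)\in Y_\delta,\qquad g_a(b_n(s),\omega)\,b_n'(s)\,\rho(s)\le\lambda_2\rho(y_\omega)\tag{2}$$
for all $n$, $s\in Y_\delta$ and $\omega\in\Sigma$.

We claim that for small $r>0$, every $F_n$ extends holomorphically from each $s\in Y_\delta$ to the disc of radius $r\rho(s)$ about $s$, with $|F_n''|\le B$ there. This is clear for $n=0$. Assume it for $n$. In what follows, implied constants do not depend on $n$, $s$ or $r$.

Fix $s\in Y_\delta$ and a constant $\theta\in(1,1/\lambda_2)$. Put $b=b_n(s)$ and $r_1=\theta r\rho(s)b_n'(s)$. For complex $\zeta$ with $|\zeta|\le r_1$, (2) gives
$$|g(b+\zeta,\omega)-y_\omega|\le\theta\lambda_2r\rho(y_\omega)+O(r^2)<r\rho(y_\omega).\tag{3}$$

After the substitution $y=g(a,\omega)$, the function $KF(a)$ is a sum, over consecutive break points $\omega'<\omega''$, of integrals
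$$\int_{g(a,\omega')}^{g(a,\omega'')}F(y)D(a,y)\,dy.\tag{4}$$
Here $D=\beta h/g_\omega$, regarded as a function of $(a,y)$, is holomorphic near the compact set $\{(a,g(a,\omega)):a\in A,\ \omega'\le\omega\le\omega''\}$.

In (4) take $F=F_n$ and $a=b+\zeta$. Integrate along the polygonal path with vertices $g(b+\zeta,\omega')$, $y_{\omega'}$, $y_{\omega''}$, $g(b+\zeta,\omega'')$. The middle segment is real and does not move with $\zeta$. By (3), the other two lie in discs where $F_n$ is holomorphic. This extends $W_n(b+\zeta)$ holomorphically to a neighborhood of $|\zeta|\le r_1$. Three differentiations in $\zeta$ involve only $F_n$, $F_n'$ and $F_n''$, so $W_n'''=O(1)$ there.

For $|\tau|<r\rho(s)$, the first order condition at $s$ now gives
$$W_n'(b+\zeta)-U'(s+\tau-b-\zeta)=\big(U''(s-b)+W_n''(b)\big)\big(\zeta-b_n'(s)\tau\big)+O(r^2).$$
On $|\zeta|=r_1$, the first term on the right has modulus at least a positive constant times $r$. By Rouché's theorem the left side has exactly one zero $\zeta(\tau)$ in $|\zeta|<r_1$. This zero is simple, hence holomorphic in $\tau$.

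Therefore $U(s+\tau-b-\zeta(\tau))+W_n(b+\zeta(\tau))$ extends $F_{n+1}(s+\tau)$. Its second derivative is $U''W_n''/(U''+W_n'')$, evaluated at the complex arguments. This equals $F_{n+1}''(s)+O(r)$, and so has modulus at most $B$ for small $r$. The claim follows.

The extensions are uniformly bounded on each disc, and $F_n\to V$ on $S$. By Montel's theorem $V$ is analytic on $Y_\delta$. Q.E.D.

## 3. CHARACTERIZATION OF PLANS WITH EXPANDING HISTORIES

In this section we show that, for most utility functions, unbounded expansion rules out analyticity. The technology, the density and the discount factor are held fixed.

Let $X$ be the Banach space of bounded holomorphic functions on the strip $|\operatorname{Im}c|<1$ that are real on the real axis, with the supremum norm. Fix a reference utility $U$. For $v\in X$ define $U_v=U+u_v$, where
$$u_v'(c)=-\int_c^\infty v(x)U''(x)\,dx,\qquad u_v(s_1)=0.\tag{5}$$
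Then $u_v''=vU''$ and $|u_v'|\le\|v\|U'$. So $U_v$ satisfies Assumption 1 when $\|v\|<1$. A small $v$ changes relative risk aversion by a factor uniformly close to one.

Let $\mathcal O$ be the set of $v$ with $\|v\|<1$ for which Assumption 4 holds. It contains $0$, and it is open by Lemma 3.1 below. A subset is *residual* if it contains a countable intersection of open dense subsets. Residual subsets of $\mathcal O$ are dense.

THEOREM 3.1. *Given Assumptions 1 to 4, there is a residual set $\mathcal O^*\subset\mathcal O$ with the following property. If $v\in\mathcal O^*$ and the optimal plan for $U_v$ is analytic at $s\in\operatorname{Int}S$, then the derivatives $\phi_w'$ of that economy are bounded on a neighborhood of $s$, uniformly over all histories $w$.*

The proof adds a rapid oscillation to utility. The value function responds with one oscillation for each history, and an expanding history produces a frequency too high to be consistent with analyticity.

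We need three lemmas. Define $PF(s)=KF(a(s))$, an operator of norm $\beta$ on $C^0(S)$, and let $R=\sum_{j\ge0}P^j$.

LEMMA 3.1. *Let $v\in\mathcal O$, and let $V,W,a,c,R$ refer to $U_v$. If $\|z\|$ is small, then $v+z\in\mathcal O$. Its value function $\tilde V$ and plan $\tilde a$ satisfy $\|\tilde a-a\|_1=O(\|z\|)$ and, uniformly on $S$,*
$$\tilde V-V=R(u_z\circ c)+O(\|z\|^2),\tag{6}$$
$$\big(U_v''(c)+W''(a)\big)(\tilde a-a)=u_z'(c)-\big(KR(u_z\circ c)\big)'(a)+O(\|z\|^2).\tag{7}$$

*Proof.* We have $|u_z|=O(\|z\|)$. By Theorem 1.2,
$$\|\tilde V-V\|_0\le\|\tilde TV-V\|_0/(1-\beta)=O(\|z\|).$$
Apply that theorem with $F=\tilde V$, first for $j=0$ and then for $j=1$. It follows that $\tilde a$ is interior and that $\|\tilde V-V\|_1$, $\|\tilde a-a\|_1$ and $\|K\tilde V-W\|_2$ are $O(\|z\|)$.

By the first order condition, replacing $a$ with $\tilde a$ changes $U_v(s-a)+W(a)$ by $O(\|z\|^2)$. Subtracting the two Bellman equations therefore gives
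$$\tilde V-V=u_z\circ c+P(\tilde V-V)+O(\|z\|^2),$$
which implies (6). Subtracting the two first order conditions, and using (6) and Theorem 1.1(i), gives (7). Q.E.D.

The next lemma prevents the oscillations due to different histories from cancelling.

LEMMA 3.2. *For each $s^*\in S$ there is a residual set of $v\in\mathcal O$ for which the points $\phi_w(s^*)$ are pairwise distinct.*

*Proof.* We show by induction on $n$ that histories of length at most $n$ lead to distinct points on an open dense set. Openness follows from Lemma 3.1, and the case $n=0$ is trivial.

Suppose that $w\ne w'$, $|w'|\le|w|=n$, and $\phi_w(s^*)=\phi_{w'}(s^*)$ on a nonempty open set. Choose $v$ in this set so that histories shorter than $n$ lead to distinct points. Let $y$ be the state at which the last decision along $w$ is taken. Since $g_\omega>0$, the two histories cannot have the same length and differ only in their last shock. Hence $y$ differs from every other state at which a decision is taken along $w$, and from every state at which one is taken along $w'$.

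Choose a smooth function $u$, compactly supported in $(0,s_1)$, with $u'(c(y))=1$ and with $u'\circ c=0$ at all the other decision states. This is possible because $c$ is strictly increasing, and $\sup|u|$ can be made as small as we please. Convolving $u''/U''$ with a narrow Gaussian gives a $z\in X$ uniformly close to it on the real line. By (5), $u_z$ is then close to $u$ in $C^1(c(S))$.

Let $\dot a$ be the derivative at $t=0$ of the plan for $v+tz$. By (7) and Theorem 1.1(i), $\dot a$ can be made arbitrarily close to $1/(U_v''+W'')\ne0$ at $y$, and to zero at the other decision states.

The derivative of $\phi_w(s^*)-\phi_{w'}(s^*)$ in $t$ is a linear combination of these values of $\dot a$. Its coefficients do not depend on $z$, and the coefficient at $y$ is a value of $g_a>0$. The derivative is thus nonzero for some $z$, a contradiction. Q.E.D.

The third lemma is the classical endpoint expansion of an oscillatory integral, iterated. Put $\Phi_w=c\circ\phi_w$ and $i=\sqrt{-1}$.

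LEMMA 3.3. *Let $q$ be smooth and compactly supported in $(0,s_1)$, and let $f_\xi(s)=q(c(s))e^{i\xi c(s)}$. For each $n\ge1$, uniformly on $S$ as $\xi\to\infty$,*
$$Rf_\xi=\sum_{|w|<n}\ \sum_{j=\kappa(w)}^{n-1}\xi^{-j}q_{w,j}\,e^{i\xi\Phi_w}+O(\xi^{-n}).\tag{8}$$
*The $q_{w,j}$ are smooth, independent of $\xi$, and supported in $\Phi_w^{-1}(\operatorname{supp}q)$. The leading coefficient $q_{w,\kappa(w)}$ is $q\circ\Phi_w$ times a function with no zeros.*

*Proof.* Let $Q$ and $\Phi$ be smooth on $S$, with $\Phi$ real and $\Phi'>0$. Put $\Psi(s,\omega)=\Phi(g(a(s),\omega))$, so that $\Psi_\omega>0$. Between break points define
$$b_0=\beta h(\omega)Q(g(a(s),\omega)),\qquad b_j=-\partial_\omega\big(b_{j-1}/(i\Psi_\omega)\big).$$
Integrating by parts $n$ times on each piece gives
$$P(Qe^{i\xi\Phi})=-\sum_{\omega\in\Sigma}\sum_{j=1}^{n-1}\xi^{-j}\Big[\frac{b_{j-1}}{i\Psi_\omega}\Big]_\omega e^{i\xi\Phi\circ\phi_\omega}+O(\xi^{-n}),$$
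where $[\,\cdot\,]_\omega$ denotes the jump at $\omega$.

Now $b_{j-1}$ is a combination of $h,\dots,h^{(j-1)}$ with smooth coefficients. These vanish where $g(a(s),\omega)\notin\operatorname{supp}Q$, and the coefficient of $h^{(j-1)}$ is $\beta(-i\Psi_\omega)^{1-j}Q\circ g$. So the jump is zero for $j<\kappa(\omega)$. For $j=\kappa(\omega)$ it is $Q\circ\phi_\omega$ times a function with no zeros.

Each new phase $\Phi\circ\phi_\omega$ again has positive derivative, so the formula can be iterated. Every application gains at least one factor $\xi^{-1}$, whence $P^nf_\xi=O(\xi^{-n})$. Finally use $R=\sum_{j<n}P^j+RP^n$. Q.E.D.

*Proof of Theorem 3.1.* Let $I=[x-d,x+d]\subset S$, with $x$ and $d>0$ rational, and put $\pi(\theta)=x+d\cos\theta$. Write $\hat F(m)$ for the $m$th Fourier coefficient of $F\circ\pi$. For a positive integer $k$, let $\mathcal F(I,k)$ be the set of $v\in\mathcal O$ whose value function satisfies
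$$|\hat V(m)|\le ke^{-|m|/k}\quad\text{for all }m.$$
This set is closed in $\mathcal O$, so its boundary is nowhere dense. Let $\mathcal O^*$ consist of those $v$ which lie on none of these countably many boundaries and satisfy the conclusion of Lemma 3.2 at every rational $s^*\in S$. It is residual.

Let $v\in\mathcal O^*$, and let the plan be analytic at $s\in\operatorname{Int}S$. Then $V\circ\pi$ is analytic for some $I$ with $s\in\operatorname{Int}I$. Hence $v$ belongs to some $\mathcal F(I,k)$, and therefore to its interior. We will prove that
$$|(\Phi_w\circ\pi)'(\theta)|\le5k\quad\text{for all }w\text{ and }\theta.\tag{9}$$
Since $c'$ is bounded away from zero, (9) bounds $\phi_w'$ on compact subsets of $\operatorname{Int}I$, as required.

*Step 1.* There is a $t_0>0$ such that $v+tz\in\mathcal F(I,k)$ whenever $\|z\|\le1$ and $0<t\le t_0$. By (6), the $m$th coefficient of $R(u_z\circ c)$ has modulus at most $2ke^{-|m|/k}/t+Ct$. Taking $t=t_0e^{-|m|/(2k)}$ gives
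$$|\widehat{R(u_z\circ c)}(m)|\le C\|z\|e^{-|m|/(2k)}.\tag{10}$$
By linearity, (10) holds for every bounded holomorphic $z$ on the strip, whether or not it is real on the axis.

*Step 2.* Call a quantity *negligible* if it is $O(\xi^{-n})$ for every $n$. Let $q$ be as in Lemma 3.3, and put $u(c)=q(c)e^{i\xi c}$. Then
$$u''/U''=e^{i\xi c}(q''+2i\xi q'-\xi^2q)/U''.$$
Let $z$ be obtained from this function by discarding all frequencies outside $[0,2\xi]$ in its Fourier integral. The functions $q''/U''$, $q'/U''$ and $q/U''$ are smooth and compactly supported. Hence $z-u''/U''$ is negligible uniformly on the real line, and $\|z\|\le C\xi^2e^{2\xi}$ on the strip. By (5), $u_z\circ c-f_\xi$ is negligible.

By (10), the coefficients of $R(u_z\circ c)$ with $|m|>5k\xi$ have absolute sum $O(\xi^2e^{-\xi/2})$. It follows that, up to a negligible error, $(Rf_\xi)\circ\pi$ is a trigonometric polynomial of degree at most $5k\xi$ with uniformly bounded coefficients.

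*Step 3.* Suppose (9) fails for some $w$ at $\theta^*$. By continuity we may take $s^*=\pi(\theta^*)$ rational. Put $n=\kappa(w)+1$. The points $\Phi_{w'}(s^*)$ are distinct. Choose $q$ equal to one near $\Phi_w(s^*)$, with support missing $\Phi_{w'}(s^*)$ for every other $w'$ of length less than $n$.

On a short arc $J$ about $\theta^*$, (8) reduces to
$$(Rf_\xi)\circ\pi=\xi^{-\kappa(w)}\,Q\,e^{i\xi\Phi_w\circ\pi}+O(\xi^{-\kappa(w)-1}),$$
where $Q$ is smooth and has no zeros. We may also assume that $|(\Phi_w\circ\pi)'|\ge5k+\eta$ on $J$ for some $\eta>0$. Choose a smooth $\psi$ compactly supported in $J$ with $\int\psi Q\,d\theta=1$. Then
$$\int\psi\,e^{-i\xi\Phi_w\circ\pi}\,(Rf_\xi)\circ\pi\;d\theta=\xi^{-\kappa(w)}+O(\xi^{-\kappa(w)-1}).\tag{11}$$

On the other hand, for $|m|\le5k\xi$ the phase $m\theta-\xi\Phi_w(\pi(\theta))$ has derivative of modulus at least $\eta\xi$ on $J$, and its higher derivatives are $O(\xi)$. Repeated integration by parts shows that $\int\psi\,e^{i(m\theta-\xi\Phi_w\circ\pi)}d\theta$ is negligible, uniformly in such $m$. There are $O(\xi)$ of them. By Step 2 the left side of (11) is negligible, a contradiction. Q.E.D.

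Let $L_n$ be the maximum of $\phi_w'(s)$ over $s\in S$ and $|w|=n$.

COROLLARY 3.1. *Given Assumptions 1 to 4, the plan is analytic on $S$ if $L_n<1$ for some $n$. For $v\in\mathcal O^*$ the following also hold.*

(i) *If the plan is analytic on $S$, then $\sup_nL_n<\infty$.*

(ii) *If $\phi_w(s)=s$ and $\phi_w'(s)>1$ for some history $w$, then the plan is not analytic at $s$.*

(iii) *If $\sup_w\phi_w'(s)=\infty$ on a dense set of states, then the plan is nowhere analytic. Its Taylor series has radius of convergence zero at a residual set of states.*

*Proof.* The first statement is Theorem 2.1 with $Y=S$. For (i), cover the compact set $\bigcup_{\omega\in\Sigma}\phi_\omega(S)\subset\operatorname{Int}S$ by finitely many neighborhoods from Theorem 3.1. For (ii), repeat $w$.

The first part of (iii) is immediate from Theorem 3.1. For the second, the sets $\{s:|a^{(p)}(s)|\le k^{p+1}p!\text{ for all }p\}$ are closed. They have empty interior, since otherwise Taylor's theorem would make the plan analytic somewhere. Every state with a positive radius of convergence belongs to one of them. Q.E.D.

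These results do not decide analyticity on $S$ in the borderline case where $L_n$ is bounded but never less than one.

## 4. AN EXAMPLE

Let $g(a,\omega)=\omega a^\alpha$ with $0<\alpha<1$. Choose units so that $\Omega=[\underline\omega,1]$, with $\underline\omega>0$. The largest sustainable output is then $1$. Write $r_U(c)=-cU''(c)/U'(c)$, and define $r_V$ and $r_W$ in the same way. Fix $\gamma>1$.

ASSUMPTION I. $U$ satisfies Assumption 1, and $1\le r_U\le\gamma$ on $(0,1]$.

Take $A=[a_0,1]$ and $S=[\underline\omega a_0^\alpha,1]$, with $a_0$ so small that $a_0\le s_0/2$. We check Assumption 4. Clearly $a(s)<1$. If $a(s)=a_0$, then, using the envelope formula $V'=U'(c)$ from the Appendix,
$$(2/\underline\omega)^\gamma U'(a_0^\alpha)\ge U'(s_0/2)\ge U'(s-a_0)\ge W'(a_0)\ge\alpha\beta\underline\omega\,a_0^{\alpha-1}U'(a_0^\alpha).$$
This is impossible once $a_0$ is below a bound depending only on $\alpha,\beta,\gamma,\underline\omega$. By Theorem 1.1(iii) the plans for different small $a_0$ agree. They define a $C^\infty$ optimal plan on $(0,1]$.

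THEOREM 4.1. *Let $0<\beta<1$.*

(i) *If $\alpha\gamma\le1$, the plan is analytic on $(0,1]$ for every $U$ satisfying Assumption I and every $h$ satisfying Assumption 3.*

(ii) *If $\alpha\gamma>1$, there are a $U$ satisfying Assumption I and a density that is polynomial on its support for which the plan is not analytic on $(0,1]$.*

(iii) *If $\alpha\gamma>1$ and $p\ge0$ is an integer, there are such a $U$ and a piecewise polynomial density, $C^p$ on the whole line, for which the plan is analytic at no point of $(0,1]$.*

(iv) *If $\alpha=9/10$ and $\gamma>3/2$, there are such a $U$ and a uniform density for which the plan is analytic at no point of $(0,1]$.*

*Proof of* (i). Let $\sigma=a/s$ be the saving rate and $e=sa'/a$ the elasticity of investment. Put $\mu(s)=sV'(s)$ and $M(a)=aW'(a)$. Differentiating $W$ gives
$$M(a)=\alpha\beta E[\mu],\qquad r_W(a)=1-\alpha+\alpha\frac{E[\mu\,r_V]}{E[\mu]},\tag{12}$$
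where the functions inside the expectations are evaluated at $\omega a^\alpha$. From (1),
$$\sigma\mu=M,\qquad\frac1{r_V}=\frac{1-\sigma}{r_U}+\frac\sigma{r_W},\qquad e=\frac{r_V}{r_W}=\frac{r_U}{(1-\sigma)r_W+\sigma r_U}.\tag{13}$$

If the minimum of $r_V$ on $S$ were below $1$, both $r_U$ and $r_W$ would exceed that minimum, contradicting (13). Similarly, its maximum cannot exceed $\gamma$. Thus $1\le r_V,r_W\le\gamma$, and
$$e\le\frac{\gamma}{1-\sigma+\sigma\gamma}<\gamma.$$
If $\alpha\gamma\le1$, then $\lambda=\max_S\alpha e<1$. Each $\phi_\omega$ has elasticity $\alpha e$, so $L_n\le\lambda^n/s_0$. Corollary 3.1 applies. Q.E.D.

The remaining parts use a planner who is nearly logarithmic except at very low consumption:
$$U^\varepsilon(c)=\log c-\nu^{-1}(\varepsilon/c)^\nu,\qquad1/\alpha<1+\nu<\gamma.$$
Measure output on the scale $s=\varepsilon^x$, $x\ge0$, and define $G_\varepsilon$ by $a(\varepsilon^x)^\alpha=\varepsilon^{G_\varepsilon(x)}$. The shock $\omega=\varepsilon^\ell$ then sends $x$ to $G_\varepsilon(x)+\ell$, and $G_\varepsilon'=\alpha e$. Put
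$$G(x)=\alpha x+\alpha\nu\max(x-1,0),\qquad\bar x=1+\frac{1-\alpha}{\alpha(1+\nu)},$$
so that $G(\bar x)=1$. The following lemma is proved in the Appendix.

LEMMA 4.1. *Fix $H$ and an integer $n\ge0$ with $n>\nu-1$. Let utility be $U^\varepsilon$. Let the density and its support depend on $\varepsilon$ in any way such that Assumption 3 holds and $h(\omega)\le H\omega^n$. As $\varepsilon\to0$:*

(i) *$G_\varepsilon\to G$ and $G_\varepsilon'\ge\alpha-o(1)$, uniformly on compact subsets of $[0,\bar x)$.*

(ii) *$G_\varepsilon'\to\alpha(1+\nu)>1$, uniformly on compact subsets of $(1,\bar x)$.*

*Proof of Theorem 4.1*(ii)–(iv). Each family of densities below satisfies the hypothesis of the lemma. We first choose the utility function, given $\varepsilon$ and the density.

On $(0,1]$ the risk aversion of $U^\varepsilon$ lies in a compact subset of $(1,\gamma)$. So $U^\varepsilon_v$ satisfies Assumption I for all $v$ in a ball about zero. Within this ball, intersect the sets $\mathcal O^*$ belonging to a sequence $a_0\to0$. Choose $v$ in the intersection so small that $G_\varepsilon$ changes by less than $\varepsilon$ in $C^1[0,\bar x]$, as Lemma 3.1 allows. From now on utility is $U^\varepsilon_v$. The conclusions of Lemma 4.1 and Corollary 3.1 both hold for it. We take $\varepsilon$ small.

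Every state can be led into the range $0\le x\le1$ by repeating the best shock $\omega=1$, which will always be a break point. To see this, suppose $a(s)^\alpha\le s$. Since $r_V\ge1$, the function $\mu$ is nonincreasing, so (12) and (13) give $\sigma\ge\alpha\beta$. Then $s\ge(\alpha\beta s)^\alpha$, that is, $s\ge s^\circ:=(\alpha\beta)^{\alpha/(1-\alpha)}$. Hence the best shock strictly raises every output below $s^\circ$. By continuity, repeating it eventually carries output above $s^\circ/2>\varepsilon$.

(ii) Fix an interval $J=[x_1,x_2]\subset(1,\bar x)$ and an interior point $x^*$. Put $\ell=x^*-G(x^*)>0$, and let $h$ be proportional to $\omega^n$ on $[\varepsilon^\ell,1]$. The function $G(x)+\ell-x$ changes sign on $J$. So the worst shock has a fixed point in $J$, and its slope there exceeds one. Apply Corollary 3.1(ii).

(iii) With the same $J$, put $\eta=x_2-x_1$ and choose $N$ with $N\eta\ge x_1$. Let $\omega_j=\varepsilon^{j\eta}$ for $0\le j\le N$. With one normalizing constant for all pieces, let $h$ be proportional to
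$$\omega^n\left[\frac{4(\omega-\omega_{j+1})(\omega_j-\omega)}{(\omega_j-\omega_{j+1})^2}\right]^{p+1}\quad\text{on }[\omega_{j+1},\omega_j],\qquad0\le j<N.$$
This density is $C^p$, and every $\omega_j$ is a break point. The bracket is at most one, and the top piece keeps the normalizing constant bounded as $\varepsilon\to0$.

For $x\in[0,x_2]$ we have $G_\varepsilon(x)\in[0,1]$, so $G_\varepsilon(x)+j\eta\in J$ for some $j\le N$. Thus from every state there are arbitrarily long histories that enter $J$ and remain there. Each period spent in $J$ multiplies the derivative in $x$ by at least a fixed number greater than one.

The derivative in $s$ differs from that in $x$ by the factor $\phi_w(s)/s$, which is bounded below along these histories. So $\sup_w\phi_w'(s)=\infty$ for every $s$, and Corollary 3.1(iii) applies.

(iv) Take $\nu=1/2$ and $n=0$, so that $U^\varepsilon(c)=\log c-2\sqrt{\varepsilon/c}$. Let $\omega$ be uniform on $[\varepsilon^{0.16},1]$. Here $\alpha(1+\nu)=1.35$ and $\bar x>1.074$. Let $J=[1.005,\,1.07]$.

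For $0\le x\le1.005$,
$$x+0.06\le G(x)+0.16\le1.06675.$$
So repeated worst shocks carry every such $x$ into $J$, advancing by at least $0.06-o(1)$ each period and never jumping over $J$.

Also $G(J)=[0.90675,\,0.9945]$. From any point of $J$, one best shock followed by at most two worst shocks therefore returns the economy to $J$. The derivative in $x$ over this excursion is at least
$$1.35\times0.9^2-o(1)=1.0935-o(1)>1.$$
Repeating excursions gives $\sup_w\phi_w'(s)=\infty$ for every $s$, and Corollary 3.1(iii) applies again. Q.E.D.

With a capital share of one third, for example, any analytic utility with relative risk aversion between one and three gives an analytic plan for every piecewise analytic density, and three cannot be replaced by a larger number. The utilities in parts (ii)–(iv) are arbitrarily small perturbations of explicit ones, obtained from Baire's theorem. We have not determined whether constant relative risk aversion above $1/\alpha$ can produce a nonanalytic plan.

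## APPENDIX

*Proof of Theorem 1.1.* Part (i) follows by applying Leibniz's rule to (4). It uses only Assumptions 2 and 3.

For $F\in\mathcal C$, the function $KF$ is therefore concave, nondecreasing and $C^1$. Since $U'(0+)=\infty$, the maximum defining $TF$ is attained at a unique point $b(s)$, with $s-b(s)$ bounded away from zero. The usual arguments show that $b$ is continuous and that $T$ is a contraction of $\mathcal C$ with modulus $\beta$.

The action $b(s)$ remains feasible at nearby states. The envelope theorem of Benveniste and Scheinkman [2] therefore gives $(TF)'(s)=U'(s-b(s))$, whether or not $b(s)$ is interior. In particular $V\in C^1(S)$.

If $V\in C^p$ with $p\ge1$, then $W\in C^{p+1}$. The Implicit Function Theorem applied to $U'(s-a)=W'(a)$ gives $a\in C^p$, and then $V'=U'(c)$ gives $V\in C^{p+1}$. Since $W''=\beta E[V''g_a^2+V'g_{aa}]<0$, differentiation yields (1).

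For (iii), let $(\tilde c_t,\tilde a_t)$ be any feasible process with the same initial output. Concavity and the Euler equation $U'(c_t)=\beta E_t[U'(c_{t+1})g_a]$ give
$$E\sum_{t\le n}\beta^t\big(U(\tilde c_t)-U(c_t)\big)\le\beta^nE\big[U'(c_n)(a_n-\tilde a_n)\big]\le C\beta^n.$$
This proves optimality. Strict concavity gives uniqueness. Q.E.D.

*Proof of Theorem 1.2.* Put $\eta=\|F-V\|_0+|u|$. The derivative of the perturbed objective at an action $b$ near $a(s)$ is $W'(b)-U'(s-b)+O(\eta)$, by Theorem 1.1(i). The unperturbed part vanishes at $a(s)$ and has slope bounded above by a negative constant.

So, for a suitable constant $C$, the derivative is positive at $a(s)-C\eta$ and negative at $a(s)+C\eta$. For small $\eta$ both points are feasible and interior, and concavity places $\tilde a(s)$ between them. The formulas
$$\tilde TF=(U+u)(s-\tilde a)+KF(\tilde a),\qquad(\tilde TF)'=(U+u)'(s-\tilde a)$$
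complete the case $j=0$.

For $j=1$, use $\|KF-W\|_2\le C\|F-V\|_1$ in
$$\tilde a'=\frac{(U+u)''}{(U+u)''+(KF)''},\qquad(\tilde TF)''=(U+u)''\,(1-\tilde a').$$
Q.E.D.

*Proof of Lemma 4.1.* All constants are independent of $\varepsilon$ and $a_0$. The bound on $h$ gives $E\omega^{-\nu}\le C$. Write $U=U^\varepsilon$ and $t(s)=sU'(s)=1+(\varepsilon/s)^\nu$. We first show that for small $\varepsilon$,
$$t\le\mu\le Ct.\tag{14}$$

The lower bound holds because $c<s$. For the upper bound, let $Q=\max_S\mu/t$ be attained at $s$, and fix $\sigma_0\in(\alpha\beta,1)$. Suppose $\sigma(s)>\sigma_0$. Since $(\varepsilon/s^\alpha)^\nu\le\varepsilon^{(1-\alpha)\nu}t(s)$, equations (12) and (13) give
$$\mu(s)\le\frac{\alpha\beta}{\sigma_0}\,Q\,\big(1+C(\varepsilon/s^\alpha)^\nu\big)\le\frac{\alpha\beta}{\sigma_0}\big(1+C\varepsilon^{(1-\alpha)\nu}\big)Q\,t(s)<Q\,t(s)$$
for small $\varepsilon$, a contradiction. Hence $\sigma(s)\le\sigma_0$. Then $\mu(s)\le sU'((1-\sigma_0)s)$, so $Q\le(1-\sigma_0)^{-1-\nu}$. This proves (14).

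It follows that $M\ge\alpha\beta$ everywhere, and that $M(a)\le C$ when $a^\alpha\ge\varepsilon$. Now $a=sM/\mu\ge s/(Ct(s))$. For $s=\varepsilon^x$, the quantity $(s/t(s))^\alpha$ is within a constant factor of $\varepsilon^{G(x)}$. Since $G<1$ on $[0,\bar x)$, we obtain $a^\alpha/\varepsilon\to\infty$ uniformly on compact subsets of that interval. There $M\le C$, so $a^\alpha$ is itself within a constant factor of $\varepsilon^{G(x)}$. Thus $G_\varepsilon\to G$.

Next, let $r^*$ be the upper limit of $r_V(s)$ as $\varepsilon\to0$ and $s/\varepsilon\to\infty$. The bounds in the proof of Theorem 4.1(i) give $1\le r^*\le\gamma$.

Suppose $y=a^\alpha$ satisfies $y/\varepsilon\to\infty$. By (14), $\mu(\omega y)\le C(1+\omega^{-\nu})$. Hence the shocks $\omega<(\varepsilon/y)^{1/2}$ contribute $o(1)$ to $E[\mu r_V]$, while $E[\mu]\ge1$. For all other shocks, $\omega y/\varepsilon\ge(y/\varepsilon)^{1/2}\to\infty$. By (12),
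$$\limsup r_W(a)\le1-\alpha+\alpha r^*\quad\text{as }a^\alpha/\varepsilon\to\infty.\tag{15}$$

If $s/\varepsilon\to\infty$, then $\mu(s)\le C$. Since $U'(c)\ge1/c$, we have $c\ge s/\mu\ge s/C$, so $r_U(c)\to1$. Also $a^\alpha\ge a\ge s/C$, so (15) applies. By (13), $r_V\le\max(r_U,r_W)$. Therefore $r^*\le1-\alpha+\alpha r^*$, which forces $r^*=1$.

Consequently $r_W\to1$ uniformly for $x$ in compact subsets of $[0,\bar x)$. Since $G_\varepsilon'=\alpha e\ge\alpha/r_W$, part (i) follows.

On compact subsets of $(1,\bar x)$ we have $\sigma\le C/t(s)\to0$. We also have $c/\varepsilon\to0$, so $r_U(c)\to1+\nu$. By (13), $e\to1+\nu$, which is part (ii). Q.E.D.
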